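# Iteration lower bounds for limited-memory conjugate gradient algorithms with inexact gradients, with application in portfolio selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether any conjugate gradient (CG) parameter, hybridization or line search can preserve finite termination when gradients carry tiny errors. We consider strictly convex quadratics in $n$ variables, and all unpreconditioned methods that store $m$ vectors and combine them linearly with arbitrary adaptive coefficients. Products with the Hessian have worst-case normwise relative error $u$. Suppose that the eigenvalues fill an interval with endpoint ratio $\kappa$, leaving relative gaps of at most $1/m$ divided by an explicit polylogarithmic factor. We prove that every such method then needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ iterations to reduce all eigencomponents of the gradient by the factor $\varepsilon$. The number of iterations can be exponential in $\sqrt{n/m}$ when $m\ll n/\log^2n$, although $n$ iterations suffice with full memory. For the POWER test function, the best possible count is $(\pi/2+o(1))n$ when $m\ge3$, $u\le n^{-C}$ and $m\log(1/u)=o(n)$, and the Fletcher–Reeves method attains it. We also obtain superlinear lower bounds for minimum-variance portfolios with rapidly decaying power-law covariance spectra.

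**Keywords:** unconstrained optimization; conjugate gradient method; limited memory; inexact gradients; lower bounds; portfolio selection

## 1. Introduction

This paper concerns the number of iterations that methods with small storage need for the unconstrained problem

$$\min_{x\in\mathbb R^n}f(x),\qquad f(x)=\tfrac12x^TAx-b^Tx,\tag{1.1}$$

where $A$ is symmetric positive definite. With $g_k$ the computed gradient, a conjugate gradient (CG) method takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1.2}$$

The Fletcher–Reeves (FR) [9] and Dai–Yuan (DY) [7] parameters are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}.$$

With exact gradients and exact line searches, both solve (1.1) in at most $n$ iterations while storing three vectors [13].

Many hybrid and three-term variants have been designed to lower iteration counts in actual computation. Abubakar et al. [1] proposed the hybrid FR–DY method HTT and compared it with two other formulas, NHS+ and NPRP+. One of their test problems is the quadratic POWER function. In dimensions $100$, $200$ and $300$, all three methods took about $141$, $297$ and $454$ iterations. Thus finite termination fails, the formula hardly matters, and each extra variable costs about $1.57$ iterations. This raises the question of whether any formula could do better.

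The known lower bounds do not answer it. Nemirovsky and Yudin [17] showed that order $\sqrt\kappa\log(1/\varepsilon)$ iterations are necessary for condition number $\kappa$, and Dereziński et al. [8] proved this for randomized algorithms. Such bounds allow unlimited storage and therefore cannot exceed $n$. Arjevani and Shamir [3] removed the restriction on the dimension, but for coefficients that do not adapt to the problem. The memory lower bounds of Marsden et al. [15] and Blanchard [4] concern nonsmooth optimization and feasibility problems.

On the side of error analysis, Greenbaum [11] proved that slightly perturbed CG behaves like exact CG on a larger matrix whose eigenvalues lie in tiny intervals around those of $A$. Greenbaum and Strakoš [12] found that this model predicts computations well. Paige [18] gave an augmented stability theorem, Chen [6] simplified the analysis, and Sinha [20] gave a precision sufficient for convergence within $n$ steps.

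The closest work is that of Musco et al. [16]. They constructed matrices of polylogarithmic order for which a polynomial that is small on Greenbaum's intervals must have degree $\Omega(\kappa^{1/5})$, and they expected the exponent $1/2$. They stressed that this limits one method of analysis only. Whether an adaptive algorithm can do better than a fixed polynomial was left open.

Motivated by [1] and [16], we prove lower bounds for the algorithms themselves, in the inexact-product model of [19]. The bounds cover every unpreconditioned method that stores $m$ vectors and combines them linearly, however it chooses its coefficients.

- For every matrix whose spectrum is sufficiently dense relative to $m$, the bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$ holds even when it far exceeds $n$ (Theorem 2.8). Corollary 2.10 gives conditions under which FR matches it up to a constant.
- For $m\ll n/\log^2n$, there are problems that take $\exp(c\sqrt{n/m})$ iterations with $m$ vectors and at most $n$ iterations with $n$ vectors (Corollary 2.11).
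- For POWER, the optimal count is $(\pi/2+o(1))n$ if $m\ge3$, the error level satisfies $u\le n^{-C}$, and $m\log(1/u)=o(n)$ (Theorem 3.1).

The errors in our lower bounds are constructed, although they are drawn in advance and without reference to the method. The results therefore limit what a method can guarantee from a bound on the error size. They do not assert that IEEE rounding produces these errors.

Section 2 defines the class of algorithms and proves the general bounds. Section 3 treats POWER, and Section 4 treats portfolio selection.

## 2. Algorithm and theoretical results

After translation, scaling and an orthogonal change of variables, we may assume that

$$x_0=0,\qquad \|b\|=1,\qquad A=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \|A\|=1.$$

We write $K=1/\lambda_{\min}$ for the condition number and $e_i$ for the coordinate vectors. Matrix norms are spectral norms.

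**Definition 2.1.** Let $0<u<1$. A sequence of real matrices $A_0,A_1,\dots$ is *admissible* if $\|A_k-A\|\le u$ for all $k$. An *$m$-vector method* starts from $V_0=\operatorname{span}\{b\}$ and performs two steps in iteration $k=0,1,\dots$

1. It chooses $z_k\in V_k$ and receives $y_k=A_kz_k$.
2. It chooses a nonzero subspace $V_{k+1}\subseteq V_k+\operatorname{span}\{y_k\}$ of dimension at most $m$, and a point $x_{k+1}\in V_{k+1}$.

These choices may depend in any measurable way on $A$, $b$, $A_0,\dots,A_k$ and private random numbers.

**Remark 2.2.** Scalars, function values and line searches are free in this model, and linear combinations are exact. Every two-term or three-term CG method, including HTT and memoryless BFGS, is a $4$-vector method. Indeed, take $V_k=\operatorname{span}\{b,x_k,g_k,d_k\}$, $z_k=x_{k+1}$ and $g_{k+1}=y_k-b$. Restarts are allowed. L-BFGS with $r$ pairs and a scalar initial matrix has $m\le2r+4$.

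By *the FR method* we mean the $3$-vector method (1.2) with

$$y_k=A_kd_k,\qquad \alpha_k=\frac{\|g_k\|^2}{d_k^Ty_k},\qquad g_{k+1}=g_k+\alpha_ky_k,\qquad \beta_k=\beta_k^{FR}.\tag{2.1}$$

Here $g_{k+1}^Td_k=0$ and $g_k^Td_k=-\|g_k\|^2$ by induction, so $\beta_k^{FR}=\beta_k^{DY}$.

**Remark 2.3.** With $m=n$, small errors do not destroy finite termination. Take $z_0=b$, and obtain $z_{j+1}$ by orthonormalizing $y_j$ against $z_0,\dots,z_j$. After $k\le n$ iterations, the span of $z_0,\dots,z_{k-1}$ contains all the replies. It is then invariant under

$$\hat A=A+\sum_{j<k}(y_j-Az_j)z_j^T,\qquad \|\hat A-A\|\le\sqrt n\,u.$$

If $\sqrt nKu\le1/2$, this span contains $x=\hat A^{-1}b$, and $\|\nabla f(x)\|\le2\sqrt nKu$.

We now describe the errors. They leave the eigenvalues unchanged and occasionally move the left eigenvectors. Let $S_k$ have rows $s_i^T$, where $\|s_i-e_i\|_\infty\le u/(4n)$, and put

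$$A_k=S_k^{-1}AS_k.\tag{2.2}$$

Since $\|S_k-I\|\le u/4$, we have $\|A_k-A\|\le\|S_k^{-1}\|\,\|AS_k-S_kA\|\le u$. To *redraw* row $i$ means to choose $s_i-e_i$ uniformly from $[-u/(4n),u/(4n)]^n$, independently of everything drawn before. A row stays fixed between redraws, and a row that is never redrawn equals $e_i^T$.

Let the columns of $X_k$ be an orthonormal basis of $V_k$, with $X_0=b$. We can write $z_k=X_k\zeta_k$ and $X_{k+1}=X_kC_k+y_k\eta_k^T$. For $t\le k$ define

$$T_{t,k}(\lambda)=(C_t+\lambda\zeta_t\eta_t^T)\cdots(C_{k-1}+\lambda\zeta_{k-1}\eta_{k-1}^T),$$

a real matrix polynomial of degree at most $k-t$. By (2.2), $s_i^Ty_k=\lambda_is_i^Tz_k$. Hence, if row $i$ stays fixed during iterations $t,\dots,k-1$, then

$$s_i^TX_tT_{t,k}(\lambda_i)=s_i^TX_k,\qquad\text{so that}\qquad\|s_i^TX_tT_{t,k}(\lambda_i)\|\le2.\tag{2.3}$$

Write $x_k=X_k\xi_k$. If row $i$ is never redrawn, then (2.3) gives

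$$e_i^T\nabla f(x_k)=-b_iR_k(\lambda_i),\qquad R_k(\lambda):=1-\lambda T_{0,k}(\lambda)\xi_k.\tag{2.4}$$

Finite termination relies on polynomials that are small at the eigenvalues and may be enormous between them. We will show that (2.3) prevents such growth.

We use the Remez inequality [5, Theorem 5.1.1]. Suppose that a real polynomial $p$ of degree at most $d$ satisfies $|p|\le1$ on a subset of an interval $I$ of measure at least $(1-\varphi)|I|$, where $0<\varphi\le1/2$. Then

$$\max_I|p|\le\Big(\frac{1+\sqrt\varphi}{1-\sqrt\varphi}\Big)^d\le e^{3d\sqrt\varphi}.\tag{2.5}$$

Call a finite set $\Lambda\subset I$ *$h$-dense in $I$* if it meets every closed subinterval of length $h|I|$.

**Lemma 2.4.** *Let $\Lambda$ be $h$-dense in a compact interval $I$. Let $r,D$ be positive integers with $(r+D)h\le\varphi\le1/2$. Then every nonzero real polynomial $p$ of degree less than $D$ satisfies $|p|\ge e^{-3D\sqrt\varphi}\max_I|p|$ at $r$ or more points of $\Lambda$.*

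*Proof.* The subset of $I$ where the inequality holds has at most $D$ components. A component containing $j$ points of $\Lambda$ has length at most $(j+1)h|I|$. If the subset contained fewer than $r$ points of $\Lambda$, its measure would be at most $\varphi|I|$. Then (2.5) would give $\max_I|p|\le e^{-3\sqrt\varphi}\max_I|p|$, which is impossible. □

The next lemma is where the storage bound enters. Its proof is the standard net argument for the least singular value of a tall random matrix; see [14].

**Lemma 2.5.** *Let $\Lambda$ be a set of eigenvalues that is $h$-dense in $I$, and let $8mDh\le1$. Fix a matrix $X$ with at most $m$ orthonormal columns, and redraw the rows with $\lambda_i\in\Lambda$. With probability at least $1-e^{-D}$, every real matrix polynomial $F$ of compatible size and degree less than $D$ satisfies*

$$\max_I\|F\|\le\Gamma\max_{\lambda_i\in\Lambda}\|s_i^TXF(\lambda_i)\|,\qquad\Gamma:=120n^3u^{-2}e^{9D\sqrt{mDh}}.\tag{2.6}$$

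*Proof.* By multiplying $F$ on the right by unit vectors, we reduce to the case of one column. Such polynomials form a space of dimension at most $mD$, which we equip with the norm $\max_I\|F\|$. Put

$$\tau=e^{-6D\sqrt{mDh}},\qquad Y=\frac{4n^{3/2}}{u\tau},\qquad\varrho=\frac{Y^{-3/2}}{15}.$$

Fix $F$ of norm one, and choose a unit vector $v$ with $\max_I|v^TF|=1$. Lemma 2.4, with $r=3mD$ and $\varphi=4mDh$, gives $\|XF(\lambda_i)\|\ge\tau$ for at least $3mD$ indices. For each of them, some coordinate of $XF(\lambda_i)$ has modulus at least $\tau/\sqrt n$. Conditioning on the other coordinates of $s_i$ gives

$$\Pr\big(|s_i^TXF(\lambda_i)|\le3\varrho\big)\le3\varrho Y.$$

These events are independent for different $i$.

The unit sphere has a $\varrho$-net with at most $(3/\varrho)^{mD}$ elements. The probability that $\max_i|s_i^TXF(\lambda_i)|\le3\varrho$ for some element of the net is therefore at most

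$$(3/\varrho)^{mD}(3\varrho Y)^{3mD}=(81/225)^{mD}\le e^{-D}.$$

Outside this event, the bound $\|s_i\|\le2$ shows that the maximum is at least $3\varrho-2\varrho=\varrho$ for every $F$ of norm one. Finally, $1/\varrho\le\Gamma$. □

Lemma 2.5 applies only to degrees well below $n$. To reach larger degrees, we show that a polynomial controlled on the upper part of the spectrum is moderate on a disc around the origin. It is then close to a polynomial of low degree there.

**Lemma 2.6.** *Let $0<\delta\le1/4$, $\gamma=1/2-\delta$, $0<r\le1/64$ and $B>0$. Let $F$ be a matrix polynomial of degree at most $\ell$ with $\log\|F(\lambda)\|\le B(\lambda/r)^\gamma$ on $[r,1]$. Then*

$$\log\|F(z)\|\le7\ell\sqrt r+2B/\delta\qquad\text{for all complex }|z|\le3r.$$

*Proof.* The map $w=(r-z)/(1-z)$ takes $\overline{\mathbb C}\setminus[r,1]$ onto $\mathbb C\setminus(-\infty,0]$. Using principal branches, define

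$$G(z)=\log\Big|\frac{1+\sqrt w}{1-\sqrt w}\Big|,\qquad W(z)=\operatorname{Re}\,(w/r)^\gamma.$$

Both functions are harmonic and nonnegative on $\mathbb C\setminus[r,1]$, and $G(z)=\log|z|+O(1)$ at infinity. Also

$$W\ge\cos(\pi\gamma)|w/r|^\gamma\ge2\delta|w/r|^\gamma.$$

For $z=\lambda\in[r,1)$ we have $|w|\ge\lambda-r$, and hence $(\lambda/r)^\gamma\le1+|w/r|^\gamma$. The subharmonic function

$$\log\|F\|-\ell G-B\big(1+W/(2\delta)\big)$$

is therefore bounded above at infinity and has nonpositive upper limits on $[r,1]$. By the maximum principle it is nonpositive.

For $|z|\le3r$ we have $|w|\le5r$, so $G\le7\sqrt r$ and $W\le\sqrt5$. This proves the claim off $[r,1]$, and continuity gives it on the whole disc. □

Next, we turn to the main result. It requires no separation of the eigenvalues and no multiplicities.

**Assumption 2.7.** There is an interval $[a,\kappa a]\subseteq[\lambda_{\min},1]$, with $\kappa\ge2$, such that each of its subintervals of the form $[\lambda,(1+h)\lambda]$ contains an eigenvalue of $A$.

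**Theorem 2.8.** *There is an absolute constant $c>0$ with the following property. Let $m\ge1$, $0<u<1$, $0<\varepsilon\le1/2$ and $0<\delta\le1/4$. Suppose that Assumption 2.7 holds with*

$$h=\frac{c\,\delta^3\log^2(1/\varepsilon)}{mL^3},\qquad L:=\log\frac{nK}{u\varepsilon}.\tag{2.7}$$

*Then there is a random admissible sequence, whose law does not depend on $b$ or on the method, such that every $m$-vector method satisfies the following with probability at least $1-u$. For each*

$$k\le c\,\kappa^{1/2-\delta}\log(1/\varepsilon)\tag{2.8}$$

*there is an index $i$ with $|e_i^T\nabla f(x_k)|\ge\varepsilon|b_i|$. In particular, $\|\nabla f(x_k)\|\ge\varepsilon\min_i|b_i|$.*

The choice $\delta=\min\{1/4,1/\log\kappa\}$ makes (2.8) of order $\sqrt\kappa\log(1/\varepsilon)$.

*Proof.* **Step 1: the errors.** Put

$$E=\log(1/\varepsilon),\qquad\gamma=\tfrac12-\delta,\qquad B=10L,\qquad D=\lceil200L/\delta\rceil.$$

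Note that $L>2$ and $E\le L$. For small enough $c$, (2.7) implies

$$18D\sqrt{mDh}\le E/3.\tag{2.9}$$

Define time scales, spectral scales and intervals by

$$\ell_j=8^j\lceil L/\delta\rceil,\qquad r_j=\kappa a\,8^{-j/\gamma},\qquad I_j=[r_{j+1},r_j].$$

Let $J$ be the largest integer $j\ge0$ with $r_j\ge a(9D/E)^2$, and let $J=0$ if there is none. In both cases $r_{J+1}<a(9D/E)^2$. Therefore

$$\ell_J=\frac{\ell_0}8\Big(\frac{r_0}{r_{J+1}}\Big)^\gamma\ge\frac{\ell_0}8\kappa^\gamma\Big(\frac E{9D}\Big)^{2\gamma}\ge\frac{\ell_0}{72D}\kappa^\gamma E.$$

For small $c$, every $k$ in (2.8) thus satisfies $k\le\ell_J$.

For each $j<J$, redraw the rows with $\lambda_i\in(r_{j+1},r_j]$ at the start of every iteration $t<\ell_J$ that is divisible by $\ell_j$. All other rows are never redrawn.

By Assumption 2.7, the eigenvalues in $(r_{j+1},r_j]$ are $4h$-dense in $I_j$. The matrix $X_t$ is independent of the rows drawn at time $t$. By (2.9), Lemma 2.5 applies to each redraw, with $X=X_t$ and with $4h$ in place of $h$. Its constant satisfies

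$$5\Gamma\le600n^3u^{-2}e^{E/3}\le e^B.$$

There are at most $2\cdot8^J\le2\sqrt\kappa$ pairs $(j,t)$. Hence (2.6) holds for all of them with probability at least $1-2\sqrt\kappa\,e^{-D}\ge1-u$. We work on this event from now on.

**Step 2: induction over the scales.** Call $(t,k)$ a *$j$-block* if $t<\ell_J$ is divisible by $\ell_j$ and $t\le k\le t+\ell_j$. We claim the following for all $j$-blocks.

- $(\mathrm a_j)$, for $j\le J$: there is a real matrix polynomial $F$ of degree at most $D-2$ with $\|T_{t,k}-F\|\le e^{-B}$ on $[0,r_j]$.
- $(\mathrm b_j)$, for $j<J$: $\|T_{t,k}\|\le e^B$ on $I_j$.

Statement $(\mathrm a_0)$ holds with $F=T_{t,k}$, since $\ell_0\le D-2$.

Suppose that $(\mathrm a_j)$ holds and $j<J$. The rows with $\lambda_i\in(r_{j+1},r_j]$ stay fixed during a $j$-block, so (2.3) gives $\|s_i^TX_tF(\lambda_i)\|\le4$ for them. By (2.6), $\|T_{t,k}\|\le4\Gamma+1\le e^B$ on $I_j$. This is $(\mathrm b_j)$.

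Now let $1\le j\le J$ and suppose that $(\mathrm b_0),\dots,(\mathrm b_{j-1})$ hold. For $j'<j$, a $j$-block is a concatenation of at most $8^{j-j'}$ $j'$-blocks. Thus, for $\lambda\in I_{j'}$,

$$\log\|T_{t,k}(\lambda)\|\le8^{j-j'}B=8B\Big(\frac{r_{j'+1}}{r_j}\Big)^\gamma\le8B\Big(\frac\lambda{r_j}\Big)^\gamma.$$

These intervals cover $[r_j,r_0]$. Apply Lemma 2.6 in the variable $\lambda/r_0$, with $r=r_j/r_0\le1/64$. Since $\ell_j\sqrt r\le\ell_jr^\gamma=\ell_0$, we obtain

$$\log\|T_{t,k}(z)\|\le7\ell_0+16B/\delta\le170L/\delta\qquad(|z|\le3r_j).$$

Let $F$ be the Taylor polynomial of $T_{t,k}$ at $0$ of degree $D-2$. By Cauchy's estimates, its error on $[0,r_j]$ is at most $\frac92\,3^{-D}e^{170L/\delta}\le e^{-B}$. This is $(\mathrm a_j)$, and the claim follows.

**Step 3: the lowest scale.** Let $k$ satisfy (2.8). The case $k=0$ is trivial. If $\|x_k\|>2K$, then $\|\nabla f(x_k)\|>\|b\|$, and the conclusion again holds. So assume that $k\ge1$ and $\|\xi_k\|=\|x_k\|\le2K$.

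Take $F$ from $(\mathrm a_J)$ for the block $(0,k)$, and put $p(\lambda)=1-\lambda F(\lambda)\xi_k$. Then $p(0)=1$, $\deg p<D$, and

$$|p-R_k|\le2Ke^{-B}\le\varepsilon^{10}\quad\text{on }[0,r_J].$$

We have $a/r_J\le1/2$ and $3(\deg p)\sqrt{a/r_J}\le E/3$. This is immediate if $r_J\ge a(9D/E)^2$. Otherwise $J=0$ and $p=R_k$ has degree at most $2k$, so it follows from $\kappa\ge2$ and (2.8).

Applying (2.5) on $[0,r_J]$ now gives $\max_{[a,r_J]}|p|\ge e^{-E/3}$. The eigenvalues in $[a,r_J]$ are $4h$-dense in that interval. By Lemma 2.4 with $r=1$, together with (2.9), one of them satisfies $|p(\lambda_i)|\ge e^{-2E/3}$. Hence

$$|R_k(\lambda_i)|\ge\varepsilon^{2/3}-\varepsilon^{10}\ge\varepsilon.$$

Row $i$ is never redrawn, so (2.4) completes the proof. □

For matching upper bounds we need a form of Greenbaum's theorem [11]; see also [6, 18]. The result is not new, but we include a proof for the precise model used here.

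**Lemma 2.9.** *There is an absolute constant $C_0$ with the following property. Let $N\ge\max\{2,K,k\}$ and $u\le N^{-C_0}$. Suppose that a real polynomial $P$ of degree at most $k$ satisfies $P(0)=1$, and $|P|\le N^{-2}$ at all real points within $\sqrt u$ of the spectrum of $A$. Then, for every admissible sequence, the FR method has $\|\nabla f(x_j)\|\le2/N$ for some $j\le k$.*

*Proof.* The identities in Remark 2.2 give

$$\|d_j\|^2=\|g_j\|^4\sum_{i\le j}\|g_i\|^{-2}\ge\|g_j\|^2.$$

Also $d_j^Ty_j\ge\frac12d_j^TAd_j$. It follows that $\alpha_j\|d_j\|\le2N\|g_j\|$ and $\|g_j+\alpha_jAd_j\|_{A^{-1}}\le\|g_j\|_{A^{-1}}$. Thus

$$\|g_{j+1}\|_{A^{-1}}\le(1+2N^{3/2}u)\|g_j\|_{A^{-1}}.$$

For $j\le k$ we conclude that $\|g_j\|\le2\sqrt N$ and $\|\nabla f(x_j)-g_j\|\le4N^{5/2}u\le1/N$. It remains to rule out that $\|g_j\|\ge1/N$ for all $j\le k$. Suppose that this is so.

Define

$$H=\begin{pmatrix}0&A^{1/2}\\A^{1/2}&0\end{pmatrix},\qquad v_{2j}=\frac{(-1)^j}{\|g_j\|}\binom{g_j}0,\qquad v_{2j+1}=\frac{(-1)^{j+1}}{\|A^{1/2}d_j\|}\binom0{A^{1/2}d_j},$$

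$$\rho_0=0,\qquad\rho_{2j+1}=\frac{\|A^{1/2}d_j\|}{\|g_j\|},\qquad\rho_{2j+2}=\rho_{2j+1}\frac{\|g_{j+1}\|}{\|g_j\|}.$$

The recurrences for $d_j$ and $g_j$ become

$$Hv_t=\rho_tv_{t-1}+\rho_{t+1}v_{t+1}+\phi_t,\qquad\|\phi_t\|\le N^{O(1)}u\qquad(t<2k).$$

By the block structure, each of the three vectors on the right is orthogonal to $v_t$.

For $|w|=1$ define

$$U_t=I+(w-1)v_tv_t^T,\qquad\Theta_t=U_0\cdots U_{t-1},\qquad\tilde v_t=\Theta_tv_t.$$

The matrices $U_t$ and $\Theta_t$ are unitary. The $\tilde v_t$ with $t\le2k$ lie in the space of polynomials in $w$ of degree at most $2k$ with coefficients in $\mathbb R^{2n}$. Give this space the inner product obtained by averaging over the unit circle. The $\tilde v_t$ are then orthonormal, because for $t<t'$ the function $\tilde v_t^*\tilde v_{t'}=v_t^TU_t\cdots U_{t'-1}v_{t'}$ is a polynomial divisible by $w$.

Put $H_t=H+\rho_t[(w-1)v_tv_{t-1}^T+(\bar w-1)v_{t-1}v_t^T]$. Direct multiplication gives

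$$H_tv_t=\rho_t\bar wv_{t-1}+\rho_{t+1}v_{t+1}+\phi_t,$$

$$U_t^*H_tU_t=H_{t+1}+(w-1)\phi_tv_t^T+(\bar w-1)v_t\phi_t^T.$$

Hence $\|\Theta_t^*H\Theta_t-H_t\|\le N^{O(1)}u$. Since $\Theta_tv_{t-1}=w\tilde v_{t-1}$ and $\Theta_tv_{t+1}=\tilde v_{t+1}$, we obtain

$$H\tilde v_t=\rho_t\tilde v_{t-1}+\rho_{t+1}\tilde v_{t+1}+\tilde\phi_t,\qquad\|\tilde\phi_t\|\le N^{O(1)}u.\tag{2.10}$$

Let $\Psi$ and $\Phi$ have the columns $\tilde v_t$ and $\tilde\phi_t$, for $t<2k$. By (2.10), $\Psi^T\Phi$ is symmetric. Therefore the symmetric operator

$$\tilde H=H-\Phi\Psi^T-\Psi\Phi^T+\Psi\Psi^T\Phi\Psi^T$$

satisfies (2.10) without the error term. For large $C_0$, the spectrum of $\tilde H^2$ lies within $\sqrt u$ of that of $A$.

Define polynomials by $\pi_0=1$ and $s\pi_t(s)=\rho_t\pi_{t-1}(s)+\rho_{t+1}\pi_{t+1}(s)$. Then $\tilde v_t=\pi_t(\tilde H)\tilde v_0$ and $|\pi_{2j}(0)|=1/\|g_j\|\le N$. Expand $P(s^2)=\sum_{j\le k}a_j\pi_{2j}(s)$. By orthonormality,

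$$\Big(\sum_ja_j^2\Big)^{1/2}=\|P(\tilde H^2)\tilde v_0\|\le N^{-2}.$$

Evaluating at $s=0$ gives $1\le\sqrt{k+1}/N<1$, a contradiction. □

We say that a method *guarantees* a tolerance within $k$ iterations if it reaches that tolerance within $k$ iterations for every admissible sequence.

**Corollary 2.10.** *For each sufficiently large fixed $p$ there is $c_p>0$ such that the following holds. Let $m\ge3$, $K\ge e^4$, $\varepsilon\le1/\max\{n,K\}$, $u=\varepsilon^p$ and $\min_i|b_i|\ge\sqrt\varepsilon$. Suppose that consecutive eigenvalues of $A$ have ratio at most*

$$1+\frac{c_p}{m\log^3K\,\log(1/\varepsilon)}.$$

*Then the least number of iterations in which an $m$-vector method can guarantee $\|\nabla f\|<\varepsilon$ is $\Theta(\sqrt K\log(1/\varepsilon))$. The FR method attains this order.*

*Proof.* For the lower bound, apply Theorem 2.8 with $\kappa=K$, $\delta=1/\log K$ and $\sqrt\varepsilon$ in place of $\varepsilon$. Here $L\le(p+3)\log(1/\varepsilon)$. For the upper bound, apply Lemma 2.9 with $N=\varepsilon^{-2}$ and the normalized Chebyshev polynomial of $[1/(2K),2]$ of degree $\lceil\sqrt K\log(2N^2)\rceil$. □

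**Corollary 2.11.** *For each fixed $p\ge4$ there is $c_p>0$ such that the following holds for large $n$ and $m\le c_p^2n/\log^2n$. Put*

$$K=e^{c_p\sqrt{n/m}},\qquad u=K^{-p},\qquad\lambda_i=K^{-(i-1)/(n-1)},\qquad b_i=n^{-1/2}.$$

*No $m$-vector method guarantees $\|\nabla f\|<K^{-2}$ within $K^{1/4}$ iterations. An $n$-vector method does so within $n$ iterations.*

*Proof.* We have $K\ge n$. Take $\kappa=K$, $\varepsilon=1/K$ and $\delta=1/4$, so that $L\le(p+3)\log K$. Consecutive eigenvalues have ratio at most

$$1+\frac{3\log K}n=1+\frac{3c_p^2}{m\log K},$$

which is at most $1+h$ for small $c_p$. Theorem 2.8 gives the first claim, and Remark 2.3 gives the second. □

## 3. Iteration counts on a test function

This section determines the leading constant for the POWER function [2],

$$f(x)=\sum_{j=1}^n(jx_j)^2,\qquad x_0=(1,\dots,1)^T.\tag{3.1}$$

Gradient norms in this section refer to (3.1) as written. The normalized Hessian has eigenvalues $\lambda_j=j^2/n^2$, and $u$ is measured relative to its norm as before.

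**Theorem 3.1.** *Fix $0<\theta<1$, and let $m$ and $u$ depend on $n$.*

*(i) Suppose that $m\log(n/u)=o(n)$. There is a random admissible sequence such that every $m$-vector method satisfies, with probability tending to one,*

$$\|\nabla f(x_k)\|\ge1/2\qquad\text{for all }k\le(\pi/2-\theta)n.$$

*(ii) There is an absolute constant $C$ such that, if $u\le n^{-C}$ and $n$ is large, the FR method guarantees $\|\nabla f\|\le1/n$ within $(\pi/2+\theta)n$ iterations. An $n$-vector method does so within $n$ iterations.*

*Proof.* (i) Fix an even integer $M$ with $\pi/M\le\theta/2$. Put $L=\log(n/u)$ and $\ell=\lceil\sqrt{nL/m}\rceil$, so that $L=o(\ell)$ and $m\ell=o(n)$. At each iteration divisible by $\ell$, redraw the rows with $j\equiv M/2\pmod M$.

The corresponding eigenvalues are $(2M/n)$-dense in $[0,1]$. Lemma 2.5 applies with $D=\ell+1$ and gives $\log\Gamma=o(\ell)$. Its conclusion holds at all redraws before iteration $2n$ with probability at least $1-2ne^{-\ell}$, which tends to one. On this event, (2.3) and (2.6) give

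$$\max_{[0,1]}\|T_{0,k}\|\le(2\Gamma)^{\lceil k/\ell\rceil}\le e^{o(n)}\qquad(k\le2n).$$

Suppose that $\|\nabla f(x_k)\|<1/2$ for some $k\le(\pi/2-\theta)n$. Then $\|\xi_k\|\le2n^2$ in the normalization of Section 2. The even polynomial $Q(s)=R_k(s^2/n^2)$ therefore satisfies

$$\deg Q\le2k+2,\qquad Q(0)=1,\qquad\max_{[-n,n]}|Q|\le e^{o(n)}.$$

Bernstein's inequality for the growth of a polynomial off an interval gives

$$\log|Q(s)|\le o(n)+(2k+2)\,|\operatorname{Im}\arcsin(s/n)|.$$

For $|s|\le2\tau n$ with $\tau<1/2$, we have $|\operatorname{Im}\arcsin(s/n)|\le(1-4\tau^2)^{-1/2}|\operatorname{Im}s|/n$. We can thus fix $0<\tau\le\theta/2$ such that

$$\log|Q(s)\cos(\pi s/M)|\le o(n)+(\pi-\theta)|\operatorname{Im}s|\qquad(|s|\le2\tau n).$$

We now use the contour argument of classical sampling theory. Integrate

$$\frac{\pi Q(s)\cos(\pi s/M)\,e^{-s^2/n}}{\sin\pi s}$$

around the square centered at $0$ with sides parallel to the axes and half-side $\lfloor\tau n\rfloor-\frac12$. On this square, $|\sin\pi s|\ge e^{\pi|\operatorname{Im}s|}/4$. The logarithm of the modulus of the integrand is therefore at most

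$$o(n)-\frac\theta2|\operatorname{Im}s|-\frac{(\operatorname{Re}s)^2}n\le-\tau^2n+o(n).$$

The residue theorem gives

$$\sum_{|j|<\lfloor\tau n\rfloor}(-1)^jQ(j)\cos(\pi j/M)\,e^{-j^2/n}=o(1).$$

The term $j=0$ equals $1$, and the cosine vanishes at every redrawn index. At each other index $j\ge1$, (2.4) shows that the $j$th component of $\nabla f(x_k)$ is $2j^2Q(j)$. By the Cauchy–Schwarz inequality,

$$1-o(1)\le\|\nabla f(x_k)\|\Big(\sum_{j\ge1}j^{-4}\Big)^{1/2}<0.53.$$

All the $o$-terms are uniform in $k$ and in the method, so this is a contradiction for large $n$.

(ii) Let $k=\lfloor(\pi/2+\theta)n\rfloor$ and $\psi(s)=\sin(\pi s)/(\pi s)$. Since $|\psi(s)|\le e^{\pi|\operatorname{Im}s|}$, the Chebyshev truncation of $\psi$ of degree $2k$ on $[-n-1,n+1]$ has uniform error at most

$$\frac{2\exp\big(\pi(n+1)\sinh t-2kt\big)}{e^t-1}$$

for every $t>0$ [21, Theorem 8.2]. For a small fixed $t$, this is exponentially small in $n$.

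The truncation is even. After division by its value at $0$, it has the form $P(s^2/n^2)$ with $\deg P\le k$ and $P(0)=1$. If $|\lambda-\lambda_j|\le\sqrt u$, then $|n\sqrt\lambda-j|\le n^2\sqrt u$. Since $\psi$ is Lipschitz on $\mathbb R$ and $\psi(j)=0$, we get $|P(\lambda)|\le n^{-8}$ for large $C$ and $n$.

Lemma 2.9 with $N=n^4$ shows that FR reduces the gradient norm by the factor $2n^{-4}$ within $k$ iterations. This suffices, since $\|\nabla f(x_0)\|\le2n^{5/2}$. The last claim follows from Remark 2.3. □

The factor $\pi/2$ has the same origin as the rule that Chebyshev expansions need $\pi$ terms per wavelength where Fourier expansions need two [10]. Table 1 compares it with the published counts.

**Table 1.** Iterations on POWER with tolerance $10^{-6}$, from [1, Table 5, F19].

| $n$ | NHS+ | NPRP+ | HTT | $\pi n/2$ |
|---|---|---|---|---|
| 50 | 66 | 65 | 66 | 78.5 |
| 100 | 141 | 140 | 141 | 157.1 |
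| 200 | 297 | 296 | 297 | 314.2 |
| 300 | 453 | 454 | 455 | 471.2 |
| 500 | 768 | 770 | 3022 | 785.4 |

Between $n=100$ and $n=500$, the NHS+ count has slope $1.5675$, against $\pi/2=1.5708$. This suggests that ordinary rounding is as harmful as the worst case on this problem, but Theorem 3.1 does not prove it. Nor does the theorem explain the last HTT entry, since its upper bound concerns the recurrence (2.1), which has no safeguard.

## 4. Application in portfolio selection

Consider $n+1$ assets with covariance matrix $\Sigma$, and allow short selling. The minimum-variance portfolio minimizes $w^T\Sigma w$ subject to $\mathbf 1^Tw=1$. As in [1], eliminate the last weight by writing

$$w=e_{n+1}+Zx,\qquad Z=\begin{pmatrix}I_n\\-\mathbf 1^T\end{pmatrix}.$$

The resulting unconstrained problem has Hessian $2Z^T\Sigma Z$. If $x_*$ is its solution, the excess variance at $x$ is $(x-x_*)^TZ^T\Sigma Z(x-x_*)$.

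**Corollary 4.1.** *Fix $p>2$ and $r>0$. Let $\Sigma$ have eigenvalues $j^{-p}$ for $1\le j\le n+1$, let $u=n^{-r}$, and draw $x_0$ uniformly from $[0,1]^n$. There is $c'=c'(p,r)>0$ such that, if $m\le c'n/\log^4n$, a random admissible sequence has the following property. For every $m$-vector method, with probability tending to one, the excess variance is at least $(n+1)^{-p-6}$ for all*

$$k\le c'\Big(\frac n{m\log^4n}\Big)^{p/2}.$$

*Proof.* Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $Z^T\Sigma Z$. Since $Z^TZ=I+\mathbf 1\mathbf 1^T$, we have $\mu_n\ge(n+1)^{-p}$ and $K\le(n+1)^{p+1}$.

The map $Z$ is an isometry on $\mathbf 1^\perp$. Hence the compression of $Z^T\Sigma Z$ to this hyperplane is orthogonally equivalent to a compression of $\Sigma$ to a subspace of codimension two. Interlacing gives

$$(j+2)^{-p}\le\mu_j\le(j-1)^{-p}\qquad(2\le j\le n-1).$$

Take $\varepsilon=1/n$ and $\delta=1/\log n$. Then $h$ in (2.7) is of order $1/(m\log^4n)$. After scaling, Assumption 2.7 holds on $[\mu_{n-1},\mu_{j_0}]$ with $j_0=\lceil C'm\log^4n\rceil$, where $C'$ depends on $p$ and $r$. For small $c'$ we have $j_0\le n/4$. Then $\kappa\ge2$ is of order $(n/j_0)^p$, and $\kappa^\delta=O(1)$.

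By Theorem 2.8, with probability at least $1-u$, each $k$ in the stated range has a vector $v$ of a fixed orthonormal eigenbasis with

$$|v^T(x_k-x_*)|\ge n^{-1}|v^T(x_0-x_*)|.$$

Each basis vector has a coordinate of modulus at least $n^{-1/2}$. So, with probability at least $1-2n^{-1/2}$, all of them satisfy $|v^T(x_0-x_*)|\ge n^{-2}$. The excess variance is then at least $\mu_nn^{-6}$. □

For fixed $m$, this number of iterations is superlinear in the number of assets. When $r$ is large, the method of Remark 2.3 passes the same threshold within $n$ iterations.

## 5. Conclusions

Under worst-case errors in the Hessian products, finite termination depends on storage, and no choice of CG parameter or line search can replace that storage. On sufficiently dense spectra, every unpreconditioned $m$-vector method obeys the square-root lower bound, even when the bound is much larger than the dimension. The classical FR recurrence is optimal up to a constant under the conditions of Corollary 2.10, and optimal to leading order on POWER under those of Theorem 3.1.

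The results do not cover preconditioning or other coordinatewise operations, and we have not optimized the logarithmic factors in (2.7). They also leave open whether IEEE rounding alone forces the same counts on all practical formulas.
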